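\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Concentration Inequalities for Incomplete U-statistics\\ with Sub-Gaussian Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Attach independent observations $X_1,\ldots,X_n$ to the nodes of a graph $G=(V,E)$ and a sub-Gaussian kernel $h_e$ to each edge, and set
\[
U=\sum_{e=(i,j)\in E}h_e(X_i,X_j).
\]
Ke (2026) bounded the tail of $U-\EE U$ through the chromatic index of $G$ and left degenerate kernels for future work. For every graph and all sub-Gaussian parameters, we identify the smallest valid variance proxy exactly. We then prove a finer inequality that adapts to the H\'ajek projection, covers degenerate kernels, and is optimal up to universal constants on every graph, simultaneously at all high confidence levels.

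For hypergraphs of any order and kernels with any degree of degeneracy, we show that the worst case is, up to explicit constants, a chaos with one Gaussian factor and otherwise Rademacher factors. The main tool is a rearrangement inequality obtained from Finner's inequality and linear programming duality. It also applies to kernels with heavier tails.
\end{abstract}

\section{Introduction} \label{sec:Intro}

A U-statistic of order two \citep{hoeffding1948} adds up a kernel over all pairs from an i.i.d.\ sample. An incomplete U-statistic \citep{blom1976} saves computation by keeping only some of the pairs. We work in the general framework of \citet{ke2026}. The observations $X_1,\ldots,X_n$ are independent with arbitrary laws, the retained pairs form a graph $G=(V,E)$ on $V=\{1,\ldots,n\}$, and each edge has its own, possibly asymmetric, kernel:
\begin{equation} \label{eq:U}
U:=\sum_{e=(i,j)\in E}h_e(X_i,X_j).
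\end{equation}
Suppose the summand indexed by $e$ is sub-Gaussian with parameter $\sigma_e$. The main theorem of \citet{ke2026} states that if $G$ has a proper edge coloring with $K$ colors, then
\begin{equation} \label{eq:Ke}
\PP\biggl(U-\EE U>\sqrt{2xK\sum\nolimits_{e}\sigma_e^2}\biggr)\leq \ee^{-x},\qquad x>0.
\end{equation}
That paper points out two limitations. The bound does not improve when the projections $\EE[U|X_i]$ fluctuate little, and it is not designed for degenerate kernels, for which these projections are constant. Our goal is to remove both limitations and to obtain the best possible bound on each graph.

Several refinements of the coloring argument are known. \citet{janson2004} used fractional colorings. The read-$k$ inequality of \citet{gavinsky2015} has the maximum degree $d_{\max}$ in the role of $K$. \citet{pelekis2015} and \citet{wang2017} used fractional matchings through the generalized H\"older inequality of \citet{finner1992}; see \citet{ai2026} for an analogue under sampling without replacement. These arguments use only the marginal laws of the summands, so they cannot detect degeneracy. \citet{maurer2022} obtained the projection variance on an arbitrary design, for a common bounded kernel and i.i.d.\ data.

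For degenerate statistics, the basic results are the moment inequalities of \citet{gine2000} and \citet{adamczak2006}, which allow index-dependent kernels. Tail bounds for unbounded kernels were given by \citet{giraudo2024} and \citet{chakrabortty2025}. The moment inequalities involve further norms of the kernels and can exploit features that the $\sigma_e$ do not record. However, they do not give the right order for sub-Gaussian kernels. For example, the $L^p$ bound of \citet{gine2000} contains the term $p^2\|\max_e|h_e|\|_p$, which is at least of order $p^{5/2}$ when the summands are standard normal. On the complete graph, this exceeds the bound proved below as soon as $p\gg n^{2/3}$.

We first determine the best constant that can replace $K\sum_e\sigma_e^2$ in \eqref{eq:Ke}. The upper bound here is a direct consequence of Finner's inequality; what we add is that it is exact on every weighted graph, even among degenerate kernels. Degeneracy must therefore show up in the shape of the tail. Let $\Sigma$ be the adjacency matrix of $G$ with edge weights $\sigma_e$, let $|\cdot|$ be the Euclidean norm, and define
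\begin{equation} \label{eq:v}
v(x):=\|\Sigma\|_F^2+\max\bigl\{|\Sigma y|^2:\ y\in[0,1]^n,\ |y|^2\leq x\bigr\}.
\end{equation}
Our main inequality says that, with probability at least $1-2\ee^{-x}$,
\[
U-\EE U\leq \tau\sqrt{2x}+C\sqrt{x\,v(x)},
\]
where $\tau^2$ is the sum of the variance proxies of the $\EE[U|X_i]$. We prove a matching lower bound on every weighted graph. For degenerate kernels with equal $\sigma_e$ on a $d$-regular graph, the effect is to replace $K\approx d$ in \eqref{eq:Ke} by a constant multiple of $1+d\min\{1,x/n\}$.

The proof compares the mixed moments of arbitrary kernels with those of explicit functions of independent exponential variables. Combined with symmetrization, this reduces the problem to a single explicit chaos. There is no truncation and no maximum over edges, so no factor of $\log n$ appears. In Section~\ref{sec:Ext}, we use the same comparison to find the worst case for every order and every degree of degeneracy, and to go beyond sub-Gaussian tails.

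\section{Optimal Concentration Inequalities} \label{sec:Main}

In this section, $G$ is a simple graph with $N$ edges, maximum degree $d_{\max}$, and no isolated nodes. We abbreviate $h_e(X_i,X_j)$ to $h_e$. The letters $C,c$ denote positive universal constants, and $\asymp$ means equality up to such constants. Subscripts indicate dependence on parameters. We write $\|Y\|_p=(\EE|Y|^p)^{1/p}$, and $\|\Sigma\|$ for the spectral norm. The variables $g_i,g_i'$ are standard normal, $\eps_i,\eps_i^{(k)}$ are uniform signs, and $\Gamma_i$ are exponential with mean one. All of them are independent. For $T\subset V$, put $\eps_T=\prod_{i\in T}\eps_i$ and $\Gamma_T=\sum_{i\in T}\Gamma_i$.

A variable $Y$ is \emph{$\sigma$-sub-Gaussian} if
\begin{equation} \label{eq:subG}
\EE\,\ee^{\lambda(Y-\EE Y)}\leq \ee^{\lambda^2\sigma^2/2}\qquad\mbox{for all }\lambda\in\mathbb{R}.
\end{equation}
Conditional expectations preserve this property, by Jensen's inequality. The parameters add under arbitrary dependence, by H\"older's inequality. Hence, if each $h_e$ is $\sigma_e$-sub-Gaussian, then
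\[
L_i:=\EE[U|X_i]-\EE U\quad\mbox{is $s_i$-sub-Gaussian, where}\quad s_i:=\sum_{e\ni i}\sigma_e .
\]
We call $h_e$ \emph{degenerate} if $\EE[h_e|X_i]=\EE h_e$ for both $i\in e$. When all kernels are degenerate, every $L_i$ is zero.

A \emph{fractional matching} is a vector $w\in[0,\infty)^E$ with $\sum_{e\ni i}w_e\leq1$ at each node. Define
\begin{equation} \label{eq:vstar}
v_*:=\min\biggl\{\sum_{e\in E}\frac{\sigma_e^2}{w_e}:\ w\mbox{ is a fractional matching}\biggr\}.
\end{equation}

\begin{thm}[Main result] \label{thm:main}
Fix $G$ and positive numbers $(\sigma_e)_{e\in E}$, and suppose each $h_e$ is $\sigma_e$-sub-Gaussian.
\begin{itemize}
\item[(a)] For all $x>0$, we have $\PP(U-\EE U>\sqrt{2xv_*})\leq \ee^{-x}$. This part needs \eqref{eq:subG} only for $\lambda>0$. The number $v_*$ cannot be replaced by a smaller one, even if the kernels are required to be degenerate.
\item[(b)] Suppose each $L_i$ is $\tau_i$-sub-Gaussian, where $0\leq\tau_i\leq s_i$, and let $\tau^2=\sum_i\tau_i^2$. Then, for all $x\geq2$,
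\[
\PP\Bigl(U-\EE U>\tau\sqrt{2x}+C\sqrt{x\,v(x)}\Bigr)\leq 2\ee^{-x}.
\]
\item[(c)] For any $\tau_i\in[0,s_i]$, there are i.i.d.\ observations and kernels satisfying the assumptions of (b), degenerate if $\tau=0$, such that for all $x\geq2$,
\[
\PP\Bigl(U-\EE U>c\tau\sqrt{x}+c\sqrt{x\,v(x)}\Bigr)\geq c\,\ee^{-x}.
\]
\end{itemize}
\end{thm}

The choice $w_e=1/d_{\max}$ gives $v_*\leq d_{\max}\sum_e\sigma_e^2\leq K\sum_e\sigma_e^2$, so part (a) implies \eqref{eq:Ke} under the same hypothesis. The gain can be unbounded. For a star with $d$ edges together with $d^2$ isolated edges, all with $\sigma_e=1$, we have $v_*=2d^2$ while $K\sum_e\sigma_e^2\geq d^3$.

Part (b) always applies with $\tau_i=s_i$, and its threshold never exceeds that of (a) by more than a constant factor. Indeed, the Cauchy--Schwarz inequality gives $s_i^2\leq\sum_{e\ni i}\sigma_e^2/w_e$ for every fractional matching. Therefore $\tau^2\leq\sum_is_i^2\leq2v_*$ and $v(x)\leq2\sum_is_i^2\leq4v_*$.

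We prepare for the proof with two lemmas. The first uses the inequality of \citet{finner1992}; see also Lemma~4 of \citet{wang2017}. Let $e_1,\ldots,e_p$ be nonempty subsets of $V$, not necessarily distinct. Let $f_k\geq0$ be a function of $(X_i)_{i\in e_k}$, and let $w_k\geq0$ satisfy $\sum_{k:\,i\in e_k}w_k\leq1$ for all $i$. Then
\begin{equation} \label{eq:Finner}
\EE\prod_{k}f_k^{w_k}\leq\prod_{k}(\EE f_k)^{w_k}.
\end{equation}
Linear programming duality shows that bounds of this kind are attained by product sets, an idea used in subgraph counting by \citet{friedgut1998}. We apply it to all level sets of the kernels at once.

\begin{lem}[Rearrangement] \label{lem:rearr}
Let $E$ be any finite family of nonempty subsets of $V$, and let $h_e$ be a function of $(X_i)_{i\in e}$. Suppose $Q_e:[0,\infty)\to[0,\infty)$ is nondecreasing and
\begin{equation} \label{eq:Q}
\PP\bigl(|h_e|>Q_e(u)\bigr)\leq \ee^{-u}\qquad\mbox{for all }u\geq0.
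\end{equation}
Then, for all $e_1,\ldots,e_p\in E$, with repetitions allowed,
\begin{equation} \label{eq:mixed}
\EE\prod_{k=1}^p|h_{e_k}|\leq\EE\prod_{k=1}^pQ_{e_k}(\Gamma_{e_k}).
\end{equation}
Moreover, let $p$ be even, $T(e)\subset V$, and $0\leq b_e\leq b$. If $Y_e\in L^p$ are functions of $(\Gamma_i)$ with $Y_e\geq Q_e(\Gamma_e)$, and the signs are independent of the observations, then
\begin{equation} \label{eq:signs}
\Bigl\|\sum_eb_e\eps_{T(e)}h_e\Bigr\|_p\leq b\,\Bigl\|\sum_e\eps_{T(e)}Y_e\Bigr\|_p .
\end{equation}
\end{lem}

\begin{proof}
We claim that for all $t_1,\ldots,t_p\geq0$,
\begin{equation} \label{eq:orthant}
\PP\bigl(|h_{e_k}|>t_k\mbox{ for all }k\bigr)\leq\PP\bigl(Q_{e_k}(\Gamma_{e_k})>t_k\mbox{ for all }k\bigr).
\end{equation}
We may assume that the left side is positive, so that $u_k:=-\log\PP(|h_{e_k}|>t_k)$ is finite. If $u>u_k$, then $Q_{e_k}(u)>t_k$, since otherwise \eqref{eq:Q} would give $\ee^{-u_k}\leq\ee^{-u}$.

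Apply \eqref{eq:Finner} to the indicators of the events $\{|h_{e_k}|>t_k\}$. The left side of \eqref{eq:orthant} is at most $\exp(-\max_w\sum_kw_ku_k)$, where $w$ ranges over the weights allowed in \eqref{eq:Finner}. By linear programming duality,
\[
\max_w\sum_kw_ku_k=\min\Bigl\{\sum_iz_i:\ z\in[0,\infty)^n,\ \sum_{i\in e_k}z_i\geq u_k\mbox{ for all }k\Bigr\}.
\]
Let $z$ be a minimizer. Then $\exp(-\sum_iz_i)$ is the probability that $\Gamma_i>z_i$ for all $i$. On this event, $\Gamma_{e_k}>u_k$ and hence $Q_{e_k}(\Gamma_{e_k})>t_k$ for every $k$. This proves \eqref{eq:orthant}. Integrating over $(t_1,\ldots,t_p)\in[0,\infty)^p$ gives \eqref{eq:mixed}.

For \eqref{eq:signs}, expand the $p$-th powers of both sides. Each factor $\EE\prod_k\eps_{T(e_k)}$ is $0$ or $1$, so \eqref{eq:mixed} can be applied term by term.
\end{proof}

The same expansion gives a monotonicity principle that we use repeatedly.
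\begin{itemize}
\item[(M)] Let $p$ be even. Let $F$ be a polynomial with nonnegative coefficients in independent variables whose moments are all finite and nonnegative. Then $\|F\|_p$ does not decrease if we increase a coefficient, or if we replace a variable by a new independent one whose moments are all at least as large.
\end{itemize}
For instance, a sign may be replaced by a standard normal variable or by the constant $1$. A centered $\sigma_e$-sub-Gaussian kernel satisfies \eqref{eq:Q} with $Q_e(u)=\sigma_e\sqrt{2(u+\log2)}$. For this choice,
\begin{equation} \label{eq:xi}
Q_e(\Gamma_e)\leq\sigma_e\sum_{i\in e}\xi_i,\qquad\mbox{where}\quad\xi_i:=\sqrt{2(\Gamma_i+\log2)}.
\end{equation}
For $k\geq1$, we have $\EE\xi_i^{2k}\leq2^{k+1}k!\leq4^k(2k-1)!!$. Thus $\EE\xi_i\leq2$, and in (M) we may replace $\eps_i\xi_i$ by $2g_i$.

The second lemma is a standard way to turn moments into lower bounds on tails.

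\begin{lem} \label{lem:lower}
Let $W\neq0$ be a homogeneous multilinear polynomial of degree $r$ in independent signs and standard normal variables. If $W$ has a symmetric law, then $\PP(W>c_r\|W\|_x)\geq c_r\ee^{-x}$ for all $x\geq2$.
\end{lem}

\begin{proof}
Hypercontractivity \citep[Chapter~3]{delapena1999} gives
\begin{equation} \label{eq:hyper}
\|W\|_{p}\leq\Bigl(\frac{p-1}{q-1}\Bigr)^{r/2}\|W\|_q,\qquad 1<q\leq p.
\end{equation}
In particular, $\|W\|_{2q}\leq3^{r/2}\|W\|_q$ for $q\geq2$. The Paley--Zygmund inequality for $|W|^q$ then yields $\PP(|W|>\|W\|_q/2)\geq\frac{9}{16}3^{-rq}$. Take $q=\max\{2,x/(r\log3)\}$. Then $3^{-rq}\geq9^{-r}\ee^{-x}$, and $\|W\|_x\leq(3r)^{r/2}\|W\|_q$ by \eqref{eq:hyper}. Symmetry completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\EE h_e=0$ for all $e$.

\emph{Part (a).} The minimum in \eqref{eq:vstar} is attained at some $w$ with positive entries. Applying \eqref{eq:Finner} to $f_e=\exp(\lambda h_e/w_e)$, we obtain, for $\lambda>0$,
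\[
\EE\,\ee^{\lambda U}\leq\prod_e\exp\Bigl\{\frac{\lambda^2\sigma_e^2}{2w_e}\Bigr\}=\ee^{\lambda^2v_*/2}.
\]
The Chernoff bound gives the tail inequality.

The constraints in \eqref{eq:vstar} are linear, so the Karush--Kuhn--Tucker conditions hold at $w$. Writing the nonnegative multipliers as $y_i^2$, they read
\[
\frac{\sigma_e^2}{w_e^2}=\sum_{i\in e}y_i^2\quad\mbox{for all }e,\qquad\quad\sum_{e\ni i}w_e=1\quad\mbox{whenever }y_i\neq0.
\]
Take $X_i=(g_i,\eps_i)$ and $h_e=w_e\sum_{i\in e}y_ig_i$, so that $h_e\sim{\cal N}(0,\sigma_e^2)$. Then $U=\sum_iy_ig_i$ is normal with variance
\[
\sum_iy_i^2=\sum_ew_e\sum_{i\in e}y_i^2=\sum_e\frac{\sigma_e^2}{w_e}=v_* .
\]
The kernels $\eps_eh_e$ are degenerate and are also ${\cal N}(0,\sigma_e^2)$. Their sum equals $U$ when all signs are positive, so it exceeds $t$ with probability at least $2^{-n}\PP({\cal N}(0,v_*)>t)$. Letting $t\to\infty$ rules out every constant smaller than $v_*$.

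\emph{Part (b).} For $e=(i,j)$, let $\tilde h_e=h_e-\EE[h_e|X_i]-\EE[h_e|X_j]$. This kernel is centered, degenerate and $3\sigma_e$-sub-Gaussian, and
\begin{equation} \label{eq:Hajek}
U=\sum_iL_i+R,\qquad\mbox{with}\quad R:=\sum_e\tilde h_e .
\end{equation}
The $L_i$ are independent, so $\PP(\sum_iL_i>\tau\sqrt{2x})\leq\ee^{-x}$. We compare $R$ with
\[
Z:=\sum_{i,j}\Sigma_{ij}\,g_i\eps_j .
\]

Let $p$ be even. For $A\subset V$, let $R_A$ be the sum of $\tilde h_e$ over the set $E_A$ of edges joining $A$ to its complement. Since $R$ is the average of $2R_A$ over all $A$, we have $\|R\|_p\leq2\max_A\|R_A\|_p$. Recall the symmetrization inequality $\|\sum_iY_i\|_p\leq2\|\sum_i\eps_iY_i\|_p$ for independent centered $Y_i$. By degeneracy, we can apply it to the nodes of $A$ conditionally on the rest, and then to the nodes outside $A$. Together with \eqref{eq:signs} and \eqref{eq:xi}, this gives
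\[
\|R_A\|_p\leq4\Bigl\|\sum_{e\in E_A}\eps_e\tilde h_e\Bigr\|_p\leq12\Bigl\|\sum_{i\in A,\,j\notin A}\Sigma_{ij}\eps_i\eps_j(\xi_i+\xi_j)\Bigr\|_p .
\]
Split the last sum into the part containing $\xi_i$ and the part containing $\xi_j$. In the first part, use (M) to replace $\eps_i\xi_i$ by $2g_i$ and then to restore the missing pairs $(i,j)$. Its norm is thus at most $2\|Z\|_p$. The second part is handled in the same way. Therefore
\begin{equation} \label{eq:RZ}
\|R\|_p\leq96\,\|Z\|_p\qquad\mbox{for all even }p.
\end{equation}

Given $\eps=(\eps_j)$, the variable $Z$ is ${\cal N}(0,|\Sigma\eps|^2)$, so $\|Z\|_p=\|g_1\|_p\,\bigl\||\Sigma\eps|\bigr\|_p$. The moment estimate of \citet{dilworth1993} for vector-valued Rademacher sums, applied to the columns of $\Sigma$, states that for all real $p\geq2$,
\[
\bigl\||\Sigma\eps|\bigr\|_p\asymp\EE|\Sigma\eps|+\max\bigl\{|\Sigma y|:\ y\in[-1,1]^n,\ |y|^2\leq p\bigr\}.
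\]
Here $\EE|\Sigma\eps|\asymp\|\Sigma\|_F$ by the Kahane--Khintchine inequality. As $\Sigma$ has nonnegative entries, the maximum is attained in $[0,1]^n$. Hence
\begin{equation} \label{eq:Zmoment}
\|Z\|_p\asymp\sqrt{p\,v(p)},\qquad p\geq2.
\end{equation}
Choose an even $p\in[x,2x]$. Rescaling $y$ in \eqref{eq:v} shows that $v(p)\leq2v(x)$. Markov's inequality gives $\PP(|R|>\ee\|R\|_p)\leq\ee^{-p}$, so \eqref{eq:RZ} and \eqref{eq:Zmoment} yield
\begin{equation} \label{eq:Rtail}
\PP\bigl(|R|>C\sqrt{x\,v(x)}\bigr)\leq\ee^{-x}.
\end{equation}
A union bound in \eqref{eq:Hajek} proves (b).

\emph{Part (c).} Take $X_i=(g_i,g_i',\eps_i)$ and, for $e=(i,j)$,
\[
h_e=\frac{\sigma_e}{2}\Bigl(g_i\eps_j+g_j\eps_i+\frac{\tau_i}{s_i}g_i'+\frac{\tau_j}{s_j}g_j'\Bigr).
\]
This variable is centered normal with variance at most $\sigma_e^2$, and it is degenerate if $\tau=0$. Also $L_i=\tau_ig_i'/2$ and $2U=Z+\sum_i\tau_ig_i'$. By Jensen's inequality and \eqref{eq:Zmoment},
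\[
\|2U\|_x\geq\max\{\|Z\|_x,\ \tau\|g_1\|_x\}\geq c\bigl(\sqrt{x\,v(x)}+\tau\sqrt x\bigr).
\]
Finally, $2U$ has the same law as the homogeneous polynomial $Z+\tau g_0\eps_0$, which is symmetrically distributed. Lemma~\ref{lem:lower} gives the claim.
\end{proof}

To apply the theorem, it is often enough to use the bound
\begin{equation} \label{eq:vbound}
v(x)\leq\|\Sigma\|_F^2+\min\Bigl\{x\|\Sigma\|^2,\ \sum_is_i^2\Bigr\},
\end{equation}
which is immediate from \eqref{eq:v}. It gives an inequality of the familiar form for quadratic forms, although the kernels need not factorize or be bounded.

\begin{cor}[Hanson--Wright-type] \label{cor:HW}
Suppose each $h_e$ is degenerate and $\sigma_e$-sub-Gaussian. Then, for all $x\geq2$,
\[
\PP\Bigl(U-\EE U>C\|\Sigma\|_F\sqrt x+C\|\Sigma\|x\Bigr)\leq2\ee^{-x}.
\]
\end{cor}

Next, suppose $\sigma_e=\sigma$ for all $e$ and all degrees lie in $[d/2,2d]$. This covers the complete graph. It also covers, with probability tending to one, an Erd\H{o}s--R\'enyi graph whose edge probability satisfies $nq_n/\log n\to\infty$. Using \eqref{eq:vbound} with $\|\Sigma\|\leq2d\sigma$, and testing \eqref{eq:v} with $y_i=\min\{1,\sqrt{x/n}\}$, we find that $v(x)\asymp\sigma^2(nd+d^2\min\{x,n\})$. Since $N\asymp nd$, we obtain the following.

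\begin{cor}[Nearly regular graphs] \label{cor:regular}
Suppose all degrees lie in $[d/2,2d]$, and each $h_e$ is degenerate and $\sigma$-sub-Gaussian. For all $x\geq2$, with probability at least $1-2\ee^{-x}$,
\[
\frac{U-\EE U}{N}\leq C\sigma\biggl(\sqrt{\frac xN}+\min\Bigl\{\frac xn,\sqrt{\frac xn}\Bigr\}\biggr).
\]
On each such graph, this rate is optimal in the sense of Theorem~\ref{thm:main}(c).
\end{cor}

In the same setting, \eqref{eq:Ke} gives the rate $\sigma\sqrt{x/n}$, however many edges are sampled. At a fixed confidence level, Corollary~\ref{cor:regular} improves on it by a factor of order $\sqrt d$.

We can also replace the proxy $\tau^2$ by the actual variance of the H\'ajek projection, keeping the sharp leading constant.

\begin{thm}[Bernstein-type] \label{thm:Bernstein}
Suppose each $h_e$ is $\sigma_e$-sub-Gaussian. Let $B^2=\sum_i\mathrm{Var}(\EE[U|X_i])$ and $s_{\max}=\max_is_i$. For all $x\geq2$, with probability at least $1-2\ee^{-x}$,
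\[
U-\EE U\leq B\sqrt{2x}+C\|\Sigma\|_F\sqrt x+Cs_{\max}\,x\sqrt{\log(\ee d_{\max})}.
\]
If $|h_e-\EE h_e|\leq\sigma_e$ for all $e$, the logarithmic factor can be omitted.
\end{thm}

\begin{proof}
By \eqref{eq:Rtail}, \eqref{eq:vbound} and $\|\Sigma\|\leq s_{\max}$, it suffices to prove the bound for $\sum_iL_i$ with probability at least $1-\ee^{-x}$. In the bounded case, $|L_i|\leq s_{\max}$, and this is the usual Bernstein inequality.

In general, put $B_1=B+\|\Sigma\|_F$ and $q=\log(\ee d_{\max})\geq1$. Note that $\sum_is_i^2\leq d_{\max}\|\Sigma\|_F^2\leq d_{\max}B_1^2$. For an integer $k\geq3$, let $\ell=2+q(k-2)\leq qk$. Integrating the sub-Gaussian tail gives $\EE|L_i|^\ell\leq(2\ell s_i^2)^{\ell/2}$. Since $k=2(1-1/q)+\ell/q$, H\"older's inequality yields
\begin{align*}
\sum_i\EE|L_i|^k&\leq B_1^{2(1-1/q)}\Bigl(\sum_i\EE|L_i|^\ell\Bigr)^{1/q}
\leq B_1^2\,d_{\max}^{1/q}\,s_{\max}^{k-2}\,(2qk)^{1/q+(k-2)/2}\\
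&\leq\frac{k!}{2}B_1^2\bigl(C\sqrt q\,s_{\max}\bigr)^{k-2}.
\end{align*}
The last step uses $d_{\max}^{1/q}\leq\ee$, $(2qk)^{1/q}\leq3k$ and $k^{k/2}\leq k!$. Under these moment bounds, Bernstein's inequality \citep[Theorem~2.10]{boucheron2013} gives $\sum_iL_i\leq B_1\sqrt{2x}+C\sqrt q\,s_{\max}x$ with probability at least $1-\ee^{-x}$.
\end{proof}

For a common symmetric kernel with $|h|\leq1$ and i.i.d.\ data, Theorem~3.3 of \citet{maurer2022} has the same leading term $B\sqrt{2x}$, with a remainder of worst-case order $(\sqrt N+d_{\max})x$. The remainder in Theorem~\ref{thm:Bernstein} is then of order $\sqrt{Nx}+d_{\max}x$.

\section{Extensions} \label{sec:Ext}

Lemma~\ref{lem:rearr} restricts neither the size of the edges nor the shape of the tails. We now use these two freedoms in turn.

\subsection{Order-$m$ statistics with any degree of degeneracy} \label{subsec:order}

Fix $1\leq r\leq m$. Let $E$ be a nonempty finite family of subsets of $V$, with repetitions allowed, each having between $r$ and $m$ nodes. Let $U=\sum_{e\in E}h_e$, where $h_e$ is a function of $(X_i)_{i\in e}$. We say that $h_e$ has \emph{rank at least $r$} if
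\[
\EE\bigl[h_e\,\big|\,(X_i)_{i\in S}\bigr]=\EE h_e\qquad\mbox{whenever $S$ has fewer than $r$ nodes}.
\]
Every integrable kernel has rank at least one, and $r=m$ is the completely degenerate case. Define the weighted codegrees $a_{i_1\cdots i_r}=\sum_{e\supset\{i_1,\ldots,i_r\}}\sigma_e$ for distinct indices, and set $a_{i_1\cdots i_r}=0$ otherwise. Let
\begin{equation} \label{eq:Zr}
Z_r:=\sum_{i_1,\ldots,i_r}a_{i_1\cdots i_r}\,g_{i_1}\eps^{(2)}_{i_2}\cdots\eps^{(r)}_{i_r}.
\end{equation}

\begin{thm}[General order and rank] \label{thm:general}
Suppose each $h_e$ is $\sigma_e$-sub-Gaussian and has rank at least $r$. Let $A_{m,r}=2(m+2)(2\ee m)^r/r!$. Then
\begin{equation} \label{eq:general}
\|U-\EE U\|_p\leq A_{m,r}\|Z_r\|_p\qquad\mbox{for all even }p,
\end{equation}
and for all $x\geq2$,
\[
\PP\bigl(|U-\EE U|>3^{r/2}\ee\,A_{m,r}\|Z_r\|_x\bigr)\leq\ee^{-x}.
\]
Conversely, there are i.i.d.\ observations and kernels satisfying these assumptions for which $U=m^{-r}Z_r$. For them, $\PP(U>c_rm^{-r}\|Z_r\|_x)\geq c_r\ee^{-x}$ for all $x\geq2$.
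\end{thm}

\begin{proof}
Assume $\EE h_e=0$, and let $p$ be even.

\emph{Step 1: a representation of the kernels.} Let $\EE_i$ denote integration over $X_i$. For $\rho\in[0,1]$, put $\Delta_i=I-\EE_i$ and $M_i^\rho=(1-\rho)\EE_i+\rho I$. These operators commute, and $M_i^\rho$ is a contraction on $L^p$. A set in the subscript denotes the product over its elements. We have $h_e=\sum_{S\subset e}h_{e,S}$, where $h_{e,S}=\Delta_S\EE_{e\setminus S}h_e$. By the rank condition, $h_{e,S}=0$ for $|S|<r$. For $T\subset e$ with $|T|=r$,
\[
M^\rho_{e\setminus T}\Delta_Th_e=\sum_{S:\,T\subset S\subset e}\rho^{|S|-r}h_{e,S}.
\]
Let $\rho$ be random with density $r(1-\rho)^{r-1}$ on $[0,1]$. Then $\EE_\rho\,\rho^{k-r}=1/\binom kr$ for $k\geq r$, and therefore
\begin{equation} \label{eq:rep}
h_e=\EE_\rho\sum_{T\subset e,\,|T|=r}M^\rho_{e\setminus T}\Delta_Th_e .
\end{equation}

\emph{Step 2: coloring the nodes.} Color the nodes independently, using each of the colors $1,\ldots,r$ with probability $1/m$ and the color $0$ otherwise. Let $V_0$ be the set of nodes of color $0$. Call $e$ \emph{good} if it contains exactly one node of each nonzero color, and let $T(e)$ be the set of these $r$ nodes. For each $r$-subset $T\subset e$, the probability that $e$ is good and $T(e)=T$ is
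\[
\pi_e=r!\,m^{-r}(1-r/m)^{|e|-r}\geq r!\,(\ee m)^{-r},
\]
with the convention $0^0=1$. By \eqref{eq:rep}, $U$ is the average over $\rho$ and the coloring of $M^\rho_{V_0}D$, where
\[
D:=\sum_{e\text{ good}}\pi_e^{-1}\Delta_{T(e)}h_e .
\]
So $\|U\|_p$ is at most the largest value of $\|D\|_p$. We fix a coloring that attains it.

\emph{Step 3: symmetrization.} Let $X'$ be an independent copy of $X=(X_i)$, and let $\theta_i$ be the operator that exchanges $X_i$ and $X_i'$. Then $D=\EE[D'|X]$, where
\[
D':=\sum_{e\text{ good}}\pi_e^{-1}\prod_{i\in T(e)}(I-\theta_i)h_e .
\]
For $i\notin V_0$, exchanging $X_i$ and $X_i'$ reverses the sign of the terms with $i\in T(e)$. It leaves the other terms unchanged, because their edges do not contain $i$. Hence multiplying the term indexed by $e$ by $\eps_{T(e)}$ does not change the law of $D'$. After this multiplication, expand the products and group the terms by the set of colors that are exchanged. This gives $2^r$ sums, each distributed, up to sign, as $\sum_{e\text{ good}}\pi_e^{-1}\eps_{T(e)}h_e$. By \eqref{eq:signs},
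\begin{equation} \label{eq:reduction}
\|U\|_p\leq\frac{(2\ee m)^r}{r!}\Bigl\|\sum_{e\text{ good}}\eps_{T(e)}Y_e\Bigr\|_p
\end{equation}
for any $Y_e$ as in Lemma~\ref{lem:rearr}. Up to this point, the form of $Q_e$ has played no role.

\emph{Step 4: comparison with $Z_r$.} By \eqref{eq:xi}, we may take $Y_e=\sigma_e\sum_{i\in e}\xi_i$. Write the sum in \eqref{eq:reduction} as $W_0+W_1+\cdots+W_r$, where $W_k$ collects the terms in which the node of $\xi_i$ has color $k$.

For $k\geq1$, use (M) to replace $\eps_i\xi_i$ by $2g_i$ on color $k$. The color classes are disjoint, so the signs of the other $r-1$ nonzero colors may be renamed $\eps^{(2)},\ldots,\eps^{(r)}$. The coefficients of the resulting polynomial are at most those of $2Z_r$. Hence $\|W_k\|_p\leq2\|Z_r\|_p$.

In $W_0$, write $\xi_i=\EE\xi_i+(\xi_i-\EE\xi_i)$. By (M), the means contribute a term of norm at most
\[
2(m-r)\Bigl\|\sum_{e\text{ good}}\sigma_e\eps_{T(e)}\Bigr\|_p\leq2(m-r)\|Z_r\|_p .
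\]
Given the signs outside $V_0$, the rest of $W_0$ is a sum of independent centered variables indexed by $V_0$. By symmetrization, its norm is at most
\[
2\Bigl\|\sum_{e\text{ good}}\sigma_e\eps_{T(e)}\sum_{i\in e\cap V_0}\eps_i\xi_i\Bigr\|_p .
\]
Use (M) to replace $\eps_i\xi_i$ by $2g_i$ on $V_0$, and to replace the signs of color $1$ by the constant $1$. For $i\in V_0$ and $i_k$ of color $k$, the coefficient of $g_i\eps_{i_2}\cdots\eps_{i_r}$ is then at most $2a_{ii_2\cdots i_r}$. So the last display is at most $4\|Z_r\|_p$.

The contributions add up to $\{2r+2(m-r)+4\}\|Z_r\|_p$, which proves \eqref{eq:general}. The tail bound follows from Markov's inequality with an even $p\in[x,2x]$, because $\|Z_r\|_p\leq3^{r/2}\|Z_r\|_x$ by \eqref{eq:hyper}.

\emph{Step 5: the converse.} Take $X_i=(g_i,\eps_i^{(2)},\ldots,\eps_i^{(r)})$ and
\[
h_e=m^{-r}\sigma_e\sum_{\substack{i_1,\ldots,i_r\in e\\ \text{distinct}}}g_{i_1}\eps^{(2)}_{i_2}\cdots\eps^{(r)}_{i_r}.
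\]
The sum has at most $m^r$ terms, each standard normal and of rank at least $r$. So the assumptions hold, and $U=m^{-r}Z_r$. Lemma~\ref{lem:lower} gives the lower bound on the tail.
\end{proof}

\begin{cor}[Hypergraphs] \label{cor:hyper}
Suppose every edge has between $2$ and $m$ nodes and no node is isolated. Define $\Sigma_{ij}=\sum_{e\supset\{i,j\}}\sigma_e$ for $i\neq j$ and $\Sigma_{ii}=0$, and read ``degenerate'' as ``of rank at least two''. Then Theorem~\ref{thm:main}(a) holds unchanged, and parts (b) and (c) hold with $Cm^4$ and $cm^{-2}$ in place of $C$ and $c$.
\end{cor}

\begin{proof}
The proof of (a) did not use the size of the edges. For (b), center the kernels. Then $h_e-\sum_{i\in e}\EE[h_e|X_i]$ has rank at least two and is $(m+1)\sigma_e$-sub-Gaussian. Since $Z_2$ has the law of $Z$, we can use \eqref{eq:general} in place of \eqref{eq:RZ}. For (c), repeat the earlier argument with
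\[
h_e=m^{-2}\sigma_e\Bigl(\sum_{i,j\in e,\,i\neq j}g_i\eps_j+\sum_{i\in e}\frac{\tau_i}{s_i}g_i'\Bigr).
\]
This kernel is $\sigma_e$-sub-Gaussian, and $m^2U=Z+\sum_i\tau_ig_i'$.
\end{proof}

It remains to evaluate $\|Z_r\|_x$. We give two examples.

In the first example, $E$ is the complete $m$-uniform hypergraph, $N=\binom nm$ and $\sigma_e=\sigma$. All nonzero coefficients of $Z_r$ equal $\sigma\binom{n-r}{m-r}$. By (M), even moments increase if we include the tuples with repeated indices. They decrease if we confine the $r$ indices to $r$ disjoint sets of size $\lfloor n/r\rfloor$. In both cases, the chaos becomes a product of independent sums. Using $\|\sum_{i\leq n}\eps_i\|_p\asymp\min\{\sqrt{np},n\}$ and \eqref{eq:hyper}, we obtain
\[
\frac{\|Z_r\|_x}{N}\asymp_m\sigma\min\Bigl\{\Bigl(\frac xn\Bigr)^{r/2},\Bigl(\frac xn\Bigr)^{1/2}\Bigr\},\qquad x\geq2.
\]
The first term is the classical rate for a common bounded degenerate kernel \citep{arcones1993}. The second is the rate given by edge coloring. Thus, for $r\geq2$, the coloring bound has the correct order only when $x$ is at least of order $n$.

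In the second example, the weighted hypergraph is arbitrary. We have $Z_1\sim{\cal N}(0,\sum_is_i^2)$, and $\|Z_2\|_x$ is given by \eqref{eq:Zmoment}. For general $r$, we can use the two-sided moment estimates for decoupled chaoses in symmetric variables with log-concave tails. They are due to \citet{adamczak2012} for $r\leq3$, and to the recent preprint of \citet[Theorem~1.1]{meller2026} for all $r$. For \eqref{eq:Zr} and $x\geq2$, they state that
\begin{equation} \label{eq:partition}
\|Z_r\|_x\asymp_r\max\sum_{i_1,\ldots,i_r}a_{i_1\cdots i_r}\prod_{J\in{\cal P}}y^J_{(i_k)_{k\in J}} .
\end{equation}
The maximum is over partitions ${\cal P}$ of $\{1,\ldots,r\}$, choices of one marked position in each block $J$, and arrays $y^J$ of Euclidean norm at most $\sqrt x$. If the marked position of $J$ is not $1$, each slice of $y^J$ obtained by fixing the marked index must also have Euclidean norm at most $1$. Theorem~\ref{thm:general} and \eqref{eq:partition} together give a deterministic formula for the worst-case deviation, up to constants depending only on $m$. None of our proofs relies on \eqref{eq:partition}.

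\subsection{Kernels with general tails} \label{subsec:tails}

We keep the hypergraph setting and now let each kernel have its own tail.

\begin{thm}[General tails] \label{thm:tails}
Suppose each $h_e$ is centered, has rank at least $r$, and satisfies \eqref{eq:Q} for a nondecreasing $Q_e\geq0$. Define
\[
W:=\sum_{e\in E}Q_e(\Gamma_e)\sum_{T\subset e,\,|T|=r}\eps_T .
\]
For every even $p$ such that all $Q_e(\Gamma_e)$ are in $L^p$,
\[
\|U\|_p\leq\frac{(2\ee m)^r}{r!}\,\|W\|_p .
\]
Conversely, suppose that for some $\kappa\geq1$ we have $Q_e(2u+2m)\leq\kappa Q_e(u)$ for all $e$ and $u\geq0$. Then there are kernels satisfying the assumptions for which $U=W/\{\kappa\binom mr\}$.
\end{thm}

\begin{proof}
By \eqref{eq:mixed}, each $h_e$ is in $L^p$. So Steps 1--3 of the proof of Theorem~\ref{thm:general} apply, and \eqref{eq:reduction} holds with $Y_e=Q_e(\Gamma_e)$. The sum there consists of some of the terms of $W$. Every term in the expansion of $\EE W^p$ is nonnegative, which gives the upper bound.

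For the converse, take $X_i=(\Gamma_i,\eps_i)$, and let $h_e$ be the summand of $W$ indexed by $e$, divided by $\kappa\binom mr$. It is centered and has rank at least $r$, and $|h_e|\leq Q_e(\Gamma_e)/\kappa$. Hence
\[
\PP\bigl(|h_e|>Q_e(u)\bigr)\leq\PP(\Gamma_e>2u+2m)\leq\ee^{-u-m}\,\EE\,\ee^{\Gamma_e/2}\leq2^m\ee^{-u-m}\leq\ee^{-u}. \qedhere
\]
\end{proof}

For example, the growth condition holds for $Q_e(u)=\sigma_e(1+u)^{\beta_e}$ with $0\leq\beta_e\leq\beta$ and $\kappa=(2m+1)^\beta$. So $W$ is the worst case, up to constants, for any mixture of bounded, sub-Gaussian, sub-exponential and sub-Weibull kernels.

\section{Discussion} \label{sec:Discuss}

We have determined how much concentration follows from the sampling graph, the sub-Gaussian parameters and the degree of degeneracy. Fractional matchings give the exact variance proxy, and the chaos $Z_r$ gives the worst-case tail up to constants.

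The hypothesis of \citet{ke2026} requires \eqref{eq:subG} only for $\lambda>0$. This suffices for Theorem~\ref{thm:main}(a), but part (b) would be false under it. To see this, take a star with center $0$ and $d\geq2$ leaves, Bernoulli$(1/d)$ observations, and the degenerate kernels $h_e=-d(X_0-1/d)(X_j-1/d)$. Then $h_e\leq1-1/d$ and $\EE h_e^2=(1-1/d)^2$. By Lemma~2 of \citet{hoeffding1963}, $\EE\,\ee^{\lambda h_e}\leq\cosh\lambda\leq\ee^{\lambda^2/2}$ for $\lambda>0$. However, $U=d-1$ with probability $d^{-1}(1-1/d)^d\geq1/(4d)$. At $x=\log(9d)$, the bound of Corollary~\ref{cor:HW} would allow only deviations of order $\sqrt d\log d$.

Our optimality statements concern the worst case over all kernels with the given parameters, on each fixed graph. A particular kernel may concentrate better, for instance when its variance is much smaller than $\sigma_e^2$. We have not optimized the constant $C$ in Theorem~\ref{thm:main}(b), so part (a) may be numerically better on small or very sparse graphs. Finally, for fixed $r$, the upper and lower bounds in Theorem~\ref{thm:general} differ by a polynomial in $m$. A description that is sharp uniformly in $m$ would be useful for U-statistics of growing order, and we leave it open.

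\end{document}
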